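\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=red,linkcolor=red]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb{Z}}


\begin{document}

\title[The additive uncertainty principle]{The additive uncertainty principle: a short proof, a counterexample and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How small can the support of a signal on $\Z_N^d$ be if its Fourier support has small additive energy? The main theorem of Aldahleh, Iosevich, Iosevich, Jaimangal, Mayeli and Pack \cite{A25} gives two bounds. The first uses the energy of the Fourier support, and the second uses the energies of its subsets.

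That theorem cannot be proved as stated, because the second bound is false. We give a counterexample on $\Z_3^5$, built from the ternary Golay code, which can be checked by hand. The bound becomes true when subsets are replaced by weights. We derive this corrected bound, together with the first bound at full strength, from two applications of the Cauchy--Schwarz inequality, with no restriction theory. We also show that the original second bound holds up to a constant when its interpolation parameter is fixed in $(0,1)$, and up to a squared logarithm at the endpoints.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Fix $N\ge 2$ and $d\ge 1$, and put $\chi(t)=e^{2\pi i t/N}$. A signal $f:\Z_N^d\to\mathbb{C}$ and its discrete Fourier transform determine each other by
$$ \widehat f(m)=N^{-d}\sum_{x\in\Z_N^d}\chi(-x\cdot m)f(x), \qquad f(x)=\sum_{m\in\Z_N^d}\chi(x\cdot m)\widehat f(m).$$
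We write $\|\cdot\|_p$ for norms with respect to counting measure, and $\|\cdot\|_{L^p(\mu)}$ for norms with respect to the uniform probability measure $\mu$. Plancherel's identity is then $\|f\|_{L^2(\mu)}=\|\widehat f\|_2$. The starting point of the subject is the following inequality of Matolcsi and Sz\H{u}cs and of Donoho and Stark.

\begin{theorem}[\cite{MS73,DS89}]\label{thm:DS}
If a nonzero signal $f$ is supported in $E$ and $\widehat f$ is supported in $\Sigma$, then $N^d\le |E|\cdot|\Sigma|$.
\end{theorem}

Donoho and Stark applied it to the difference of two sparse signals, and concluded that a sparse signal is still determined after some of its frequencies are lost. Any bound with a smaller quantity in place of $|\Sigma|$ improves their recovery condition.

\subsection{Additive energy uncertainty principle}
The quantities considered here come from counting additive quadruples. We identify a set with its indicator function, and we call a nonzero function $w:\Z_N^d\to[0,\infty)$ a \emph{weight}.

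\begin{definition}[Additive Energy]
The {\bf additive energy} of a weight $w$ is
$$ \Lambda(w)=\sum_{m_1+m_2=m_3+m_4}w(m_1)w(m_2)w(m_3)w(m_4).$$
For a nonempty set $A\subset\Z_N^d$, let
$$ K(A)=\max_{\emptyset\ne U\subset A}\frac{\Lambda(U)}{|U|^2}, \qquad K^*(A)=\max_{w}\frac{\Lambda(w)}{\|w\|_2^4},$$
where $w$ ranges over the weights supported in $A$.
\end{definition}

For $f$, $E$ and $\Sigma$ as in Theorem \ref{thm:DS}, the main result of \cite{A25}, Theorem 1.8 there, makes two assertions for every $\alpha\in[0,1]$. The first is part i) of Theorem \ref{thm:main} below. The second is
\begin{equation}\label{eq:claimed}
N^d\le \big(|E|\,K(\Sigma)\big)^{1-\alpha}\cdot\big(|\Sigma|\,K(E)\big)^{\alpha}.
\end{equation}
We shall see in Theorem \ref{thm:golay} that \eqref{eq:claimed} is false, so no proof of the full original statement exists. The following version leaves the first assertion unchanged and replaces $K$ by $K^*$ in the second.

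\begin{theorem}[Additive Uncertainty Principle, corrected]\label{thm:main}
Suppose that $f:\Z_N^d\to\mathbb{C}$ is nonzero, $f$ vanishes outside $E$, and $\widehat f$ vanishes outside $\Sigma$. For every $\alpha\in[0,1]$,
\begin{itemize}
\item[i)] $N^d\le \big(|E|\,\Lambda^{\frac13}(\Sigma)\big)^{1-\alpha}\cdot\big(|\Sigma|\,\Lambda^{\frac13}(E)\big)^{\alpha}$,
\item[ii)] $N^d\le \big(|E|\,K^*(\Sigma)\big)^{1-\alpha}\cdot\big(|\Sigma|\,K^*(E)\big)^{\alpha}$.
\end{itemize}
\end{theorem}

Energy enters the proof only through orthogonality of characters, which gives
\begin{equation}\label{eq:fourth}
\|f\|_{L^4(\mu)}^4=\sum_{m_1+m_2=m_3+m_4}\widehat f(m_1)\widehat f(m_2)\overline{\widehat f(m_3)\widehat f(m_4)}\le\Lambda(|\widehat f|),
\end{equation}
with equality if $\widehat f\ge0$.

\begin{remark}
In \cite{A25} the two assertions are treated separately. Part i) has a short and correct proof there, by H\"older's inequality, while \eqref{eq:claimed} is deduced from a restriction theorem quoted from \cite{IM25}. Here both parts are read off from the single line \eqref{eq:chain}.

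The ingredients of that line are known. Its first inequality is the argument of Kirshner and Samorodnitsky \cite[Lemma 1.3]{KS18}, who proved $2^d\le|E|K^*(\Sigma)$ on $\Z_2^d$; for general groups see also \cite[Proposition 2.3 and Theorem 2.4]{G26}. Bounding a weighted energy by the largest value of the weight is an idea used in \cite{A25}. The simplification lies in noticing that one more use of Cauchy--Schwarz controls this largest value, so that the same inequality also yields part i). For other developments, see \cite{B25}, where part i) is sharpened, and \cite{V26}, where a conjectured extension of it to higher Gowers norms is disproved.
\end{remark}

\begin{remark}
Part ii) is always at least as strong as part i), because $K^*(A)^3\le\Lambda(A)$. We do not use this, but the reason is short. Let $w$ attain $K^*=K^*(A)$, with $\|w\|_2=1$. Wherever $w(m)>0$, the Lagrange multiplier condition and Cauchy--Schwarz give
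$$K^*w(m)=\sum_l w(l)\,(w*w)(m+l)\le\|w*w\|_2=(K^*)^{\frac12}.$$
Thus $w^2\le 1/K^*$, and so $K^*=\Lambda(w)\le (K^*)^{-2}\Lambda(A)$.
\end{remark}

The Donoho--Stark argument now gives a recovery condition.

\begin{corollary}\label{cor:recovery}
Let $f$ be supported in $E$, and let $\widehat f$ be known outside a nonempty set $S$. If $|E|\,K^*(S)<N^d/2$ or $|E|\,\Lambda^{\frac13}(S)<N^d/2$, then $f$ is the only signal with at most $|E|$ nonzero entries that matches the known frequencies.
\end{corollary}

Indeed, the difference of two such signals has at most $2|E|$ nonzero entries and Fourier support in $S$. By Theorem \ref{thm:main} with $\alpha=0$, it is zero.

\subsection{Energy of weights and energy of subsets}
Our next result shows that $K^*$ cannot be replaced by $K$.

\begin{theorem}\label{thm:golay}
There is a signal $f:\Z_3^5\to\{0,\pm9\}$ whose support $E$ and Fourier support $\Sigma$ satisfy
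$$|E|=78,\qquad |\Sigma|=23,\qquad K(\Sigma)\le\frac{37}{12}.$$
In particular,
$$|E|\,K(\Sigma)\le 240.5<243=3^5.$$
\end{theorem}

Hence \eqref{eq:claimed} fails for $\alpha=0$ and, by continuity, for all $\alpha$ close to $0$. The signal $\widehat f$ violates it for all $\alpha$ close to $1$.

\begin{remark}
The faulty step in \cite{A25} is the restriction inequality stated there as Theorem 1.10 and attributed to \cite[Theorem 3.12]{IM25}. After cancelling factors, it reads
$$\Big(\sum_{m\in\Sigma}|\widehat f(m)|^2\Big)^{\frac12}\le K(\Sigma)^{\frac14}\,\|f\|_{L^{4/3}(\mu)}.$$
For the signal of Theorem \ref{thm:golay} this would give $K(\Sigma)\ge\frac{81}{26}$, which exceeds $\frac{37}{12}$.

The recovery condition $|E|K(S)<N^d/2$ of \cite[Corollary 1.11]{A25} fails as well. Split the support of our signal in half, and write $f=f_1-f_2$, where $f_1$ and $f_2$ have $39$ nonzero entries each. These two signals have the same Fourier coefficients outside $\Sigma$, although $39K(\Sigma)<3^5/2$.
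\end{remark}

A good deal of \eqref{eq:claimed} survives. If $|\widehat f|$ is constant on its support, then the weight in \eqref{eq:chain} is a multiple of an indicator function, and $N^d\le|E|K(\Sigma)$ does hold. Likewise $N^d\le|\Sigma|K(E)$ holds if $|f|$ is constant on its support, for example if $f$ is binary. For arbitrary signals we have the following.

\begin{theorem}\label{thm:subsets}
Let $f$, $E$ and $\Sigma$ be as in Theorem \ref{thm:main}. The inequality
$$N^d\le C\,\big(|E|\,K(\Sigma)\big)^{1-\alpha}\cdot\big(|\Sigma|\,K(E)\big)^{\alpha}$$
holds in each of the following cases:
\begin{itemize}
\item[i)] $0<\alpha<1$ and $C=\dfrac{27}{16}\left(\dfrac{\max\{\alpha,1-\alpha\}}{\min\{\alpha,1-\alpha\}}\right)^2$;
\item[ii)] $0\le\alpha\le1$ and $C=4\left(2+\log\dfrac{|E||\Sigma|}{N^d}\right)^2$.
\end{itemize}
\end{theorem}

\begin{remark}
The closest earlier result is \cite[Corollary 1.5]{KS18}, which treats $\alpha=0$ on $\Z_2^d$ with $C=O(\log^3|\Sigma|)$. We do not know whether one absolute constant works for all $\alpha\in[0,1]$, nor whether $C=1$ works at $\alpha=\frac12$.
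\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Scale $f$ so that $\|f\|_{L^2(\mu)}=\|\widehat f\|_2=1$, and put $\delta=|E|/N^d$. The Cauchy--Schwarz inequality on $E$, applied to $|f|$ and to $|f|^2$, gives
\begin{equation}\label{eq:CS}
|\widehat f(m)|^2\le\|f\|_{L^1(\mu)}^2\le\delta \qquad\text{and}\qquad 1\le\delta\,\|f\|_{L^4(\mu)}^4.
\end{equation}
Together with \eqref{eq:fourth}, these bounds yield
\begin{equation}\label{eq:chain}
1\le\delta\,\Lambda(|\widehat f|)\le\delta^3\Lambda(\Sigma).
\end{equation}
For $\alpha=0$, the outer inequality is part i), and the first inequality gives part ii).

The signal $\widehat f$ has Fourier transform $x\mapsto N^{-d}f(-x)$, and reflection changes neither sizes nor energies. So we may exchange $E$ and $\Sigma$, which gives $\alpha=1$. Raising the two cases to the powers $1-\alpha$ and $\alpha$ and multiplying finishes the proof. \qed

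\section{Proof of Theorem \ref{thm:golay}}

We use the extended ternary Golay code \cite{G49}. The two properties we need are classical (see \cite{MS77}), and we include the standard verification. The matrix
$$M=\left(\begin{array}{rrrrrr}
0&1&1&1&1&1\\
1&0&1&-1&-1&1\\
1&1&0&1&-1&-1\\
1&-1&1&0&1&-1\\
1&-1&-1&1&0&1\\
1&1&-1&-1&1&0
\end{array}\right)$$
is symmetric and satisfies $M^2=5I$, so $M^2=-I$ over $\Z_3$. The code is the six-dimensional space
$$\mathcal C=\{(u,uM):u\in\Z_3^6\}\subset\Z_3^{12}.$$
Since $I+MM^T=0$, any two of its words are orthogonal. Comparing dimensions gives the first property, $\mathcal C=\mathcal C^\perp$.

Let $W(c)$ be the number of nonzero coordinates of $c$. The second property is
\begin{equation}\label{eq:weights}
W(c)\in\{6,9,12\}\quad\text{for every nonzero }c\in\mathcal C.
\end{equation}
To see it, note that $W(c)\equiv c\cdot c\equiv0 \pmod 3$, so only $W(c)=3$ has to be excluded. The halves of $c=(u,v)$ satisfy $v=uM$ and $u=-vM$, so neither is zero. If $W(c)=3$, one half has exactly one nonzero coordinate. The other half is then a row of $M$ up to sign and has five, a contradiction.

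\vskip.125in

We now define the signal. The first column of the $6\times12$ matrix $(I\mid M)$ is $(1,0)\in\Z_3\times\Z_3^5$. Write the other columns as $(b_i,h_i)\in\Z_3\times\Z_3^5$, $1\le i\le 11$. If $\sum_i t_ih_i=0$, then $(-\sum_i t_ib_i,t_1,\dots,t_{11})$ is orthogonal to every row of $(I\mid M)$, and so lies in $\mathcal C$. By \eqref{eq:weights}, either all the $t_i$ vanish or at least five of them are nonzero. Hence any four of the $h_i$ are linearly independent, and the vectors
\begin{equation}\label{eq:distinct}
0,\qquad \pm h_i,\qquad \pm h_i\pm h_j\quad(i<j)
\end{equation}
are all distinct. Let
$$f(x)=2+\sum_{i=1}^{11}\big(\chi(b_i+x\cdot h_i)+\chi(-b_i-x\cdot h_i)\big),\qquad x\in\Z_3^5.$$
Its Fourier support is the $23$-element set $\Sigma=\{0,\pm h_1,\dots,\pm h_{11}\}$, with $\widehat f(0)=2$ and $|\widehat f(\pm h_i)|=1$.

\vskip.125in

Next we compute $|E|$. The word of $\mathcal C$ with $u=(1,x)$ is
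$$c=(1,\ b_1+x\cdot h_1,\ \dots,\ b_{11}+x\cdot h_{11}).$$
Among its last eleven coordinates, $12-W(c)$ are zero and $W(c)-1$ are not. Since $\chi(t)+\chi(-t)$ equals $2$ for $t=0$ and $-1$ otherwise,
$$f(x)=2+2\big(12-W(c)\big)-\big(W(c)-1\big)=27-3W(c).$$
By \eqref{eq:weights}, $f$ takes only the values $9$, $0$ and $-9$. Plancherel's identity becomes $81|E|=243\,(4+22)$, so $|E|=78$.

\vskip.125in

It remains to bound $K(\Sigma)$. A single point has energy $1$, so let $U\subset\Sigma$ have $n\ge2$ elements. Let $r(s)$ be the number of ordered pairs in $U^2$ with sum $s$, so that $\sum_s r(s)=n^2$ and $\sum_s r(s)^2=\Lambda(U)$. Every such sum appears exactly once in the list \eqref{eq:distinct}, and there are three cases.
\begin{itemize}
\item If $s=0$, then $r(s)\le n$.
\item If $s=\pm h_i\pm h_j$ with $i<j$, then $r(s)\le2$.
\item If $s=\pm h_i$, the only possible representations are $s+0$, $0+s$ and $(-s)+(-s)$. Thus $r(s)\le3$. Equality requires both $0\in U$ and $s\in U$, so it occurs for at most $n-1$ values of $s$.
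\end{itemize}
Since $r(r-2)\le0$ for $0\le r\le2$, we conclude that
$$\Lambda(U)=2n^2+\sum_s r(s)\big(r(s)-2\big)\le 2n^2+n(n-2)+3(n-1)=\frac{37n^2-(n-6)^2}{12}.$$
Therefore $K(\Sigma)\le\frac{37}{12}$, and $|E|K(\Sigma)\le 78\cdot\frac{37}{12}=240.5$. \qed

\begin{remark}
The same three cases give
$$\Lambda(|\widehat f|)=26^2+220\cdot2^2+22\cdot5^2=2106,\qquad\text{so}\qquad |E|\,\frac{\Lambda(|\widehat f|)}{\|\widehat f\|_2^4}=\frac{78\cdot2106}{26^2}=243.$$
After scaling, this signal therefore attains equality in the first inequality of \eqref{eq:chain}. The weight $|\widehat f|$ counts the origin twice, which no subset can do.
\end{remark}

\section{Proof of Theorem \ref{thm:subsets}}

The cost of passing from a weight to subsets depends on how far the weight is from being constant.

\begin{lemma}\label{lem:levels}
If $w$ is a weight supported in $A$ and $0<\theta\le1$, then
$$\frac{\Lambda(w)}{\|w\|_2^4}\le\frac{27}{16\,\theta^2}\,K(A)\left(\frac{|A|\,\|w\|_4^4}{\|w\|_2^4}\right)^{\theta}.$$
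\end{lemma}

We first deduce the theorem. Set
$$X=\frac{|E|K(\Sigma)}{N^d},\qquad Y=\frac{|\Sigma|K(E)}{N^d},\qquad P=\frac{|E|\,\|f\|_4^4}{\|f\|_2^4},\qquad Q=\frac{|\Sigma|\,\|\widehat f\|_4^4}{\|\widehat f\|_2^4}.$$
Cauchy--Schwarz gives $P,Q\ge1$. By \eqref{eq:fourth} and Plancherel, $P\le N^{-d}|E|\,\Lambda(|\widehat f|)/\|\widehat f\|_2^4$. We apply the lemma to the right side, and then repeat the argument with $\widehat f$ in place of $f$ and with $\theta=1$. This gives
\begin{equation}\label{eq:PQ}
P\le\frac{27}{16\,\theta^2}\,XQ^{\theta},\qquad Q\le\frac{27}{16}\,YP.
\end{equation}

For part i), we may assume by symmetry that $\alpha\le\frac12$. Take $\theta=\alpha/(1-\alpha)$. Raise the inequalities \eqref{eq:PQ} to the powers $1-\alpha$ and $\alpha$, multiply them, and cancel $P^\alpha Q^\alpha$. The result is
$$1\le P^{1-2\alpha}\le\frac{27}{16\,\theta^{2(1-\alpha)}}\,X^{1-\alpha}Y^{\alpha}\le\frac{27}{16\,\theta^{2}}\,X^{1-\alpha}Y^{\alpha},$$
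as required.

For part ii), let $\lambda=|E||\Sigma|/N^d$. The first bound in \eqref{eq:CS} shows that $1\le Q\le\lambda$. With $\theta=2/(2+\log\lambda)$ we have $Q^\theta\le e^2$, and \eqref{eq:PQ} gives
$$1\le P\le\frac{27e^2}{64}(2+\log\lambda)^2X\le4(2+\log\lambda)^2X.$$
By symmetry the same bound holds with $Y$ in place of $X$, and hence with $X^{1-\alpha}Y^\alpha$.

\vskip.125in

We finish with the proof of Lemma \ref{lem:levels}. It uses the standard level set decomposition from the theory of Lorentz spaces (see \cite[Chapter V]{SW71}). Assume that $\|w\|_2=1$ and let $n=|A|$. Order the points of $A$ so that the values of $w$ are $a_1\ge\dots\ge a_n$, and put $a_{n+1}=0$. If $U_k$ is the set of the first $k$ points, then $w=\sum_k(a_k-a_{k+1})U_k$. By \eqref{eq:fourth}, $\Lambda^{\frac14}(w)$ is the $L^4(\mu)$ norm of the inverse Fourier transform of $w$. The triangle inequality and summation by parts give
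$$\Lambda^{\frac14}(w)\le K(A)^{\frac14}\sum_{k=1}^n(a_k-a_{k+1})\sqrt k=K(A)^{\frac14}\int_0^n\frac{a(s)}{2\sqrt s}\,ds,$$
where $a(s)=a_k$ for $k-1<s\le k$.

Apply H\"older's inequality to the product $a^{1-\theta}\cdot a^\theta\cdot s^{-\frac12}$, with exponents $\frac{2}{1-\theta}$, $\frac4\theta$ and $\frac4{2+\theta}$. The first factor is absent if $\theta=1$. We obtain
$$\Lambda(w)\le\frac{K(A)}{16}\,\|w\|_4^{4\theta}\left(\int_0^n s^{-\frac{2}{2+\theta}}\,ds\right)^{2+\theta}=\frac{K(A)}{16}\left(1+\frac2\theta\right)^{2+\theta}\big(n\|w\|_4^4\big)^{\theta}.$$
Finally, $(1+2/\theta)^2\le9/\theta^2$, and $(1+2/\theta)^\theta\le3$ by Bernoulli's inequality. This proves the lemma and the theorem. \qed

\begin{thebibliography}{99}

\bibitem{A25} K. Aldahleh, A. Iosevich, J. Iosevich, J. Jaimangal, A. Mayeli and S. Pack, \emph{Additive energy, uncertainty principle and signal recovery mechanisms}, arXiv:2504.14702 (2025).

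\bibitem{B25} I. Bortnovskyi, J. Duvivier, A. Iosevich, J. Iosevich, S.-Y. Kwon, M. Laurence, M. Lucas, T. Pan, E. Palsson, J. Smucker and I. Vranesko, \emph{Refined additive uncertainty principle}, arXiv:2510.26664 (2025).

\bibitem{DS89} D. Donoho and P. Stark, \emph{Uncertainty principles and signal recovery}, SIAM J. Appl. Math. \textbf{49} (1989), 906--931.

\bibitem{G49} M. J. E. Golay, \emph{Notes on digital coding}, Proc. IRE \textbf{37} (1949), 657.

\bibitem{G26} V. Gupta, S. Ferguson, A. Iosevich, J. Iosevich, H. Tian and B. Song, \emph{Additive energy and Fourier complexity of graphs}, arXiv:2610.31807 (2026).

\bibitem{IM25} A. Iosevich and A. Mayeli, \emph{Uncertainty principles, restriction, Bourgain's $\Lambda_q$ theorem, and signal recovery}, Appl. Comput. Harmon. Anal. \textbf{76} (2025), 101734.

\bibitem{KS18} N. Kirshner and A. Samorodnitsky, \emph{On $\ell_4:\ell_2$ ratio of functions with restricted Fourier support}, arXiv:1801.08507 (2018).

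\bibitem{MS77} F. J. MacWilliams and N. J. A. Sloane, \emph{The Theory of Error-Correcting Codes}, North-Holland, 1977.

\bibitem{MS73} T. Matolcsi and J. Sz\H{u}cs, \emph{Intersection des mesures spectrales conjugu\'ees}, C. R. Acad. Sci. Paris \textbf{277} (1973), 841--843.

\bibitem{SW71} E. M. Stein and G. Weiss, \emph{Introduction to Fourier Analysis on Euclidean Spaces}, Princeton University Press, 1971.

\bibitem{V26} I. Vranesko, \emph{A counterexample to the Gowers $U^k$ uncertainty conjecture for $k\ge6$}, arXiv:2609.06531 (2026).

\end{thebibliography}

\end{document}
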